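# Codifferential Calculus along Thin Sets of Translations

Claude

*Autonomous unpublished manuscript*

**Abstract** The chain rule for limiting coderivatives is known under alliedness, under a metric estimate, and under asymptotic regularity. For closed multimaps between Asplund spaces, we show that each of these conditions may be checked along a thin set of translations of the intermediate variable. We keep the usual lower semicontinuity of the resolvent. We also assume an upper continuity property without rate, which follows from alliedness or from the metric estimate and is automatic in finite dimensions. For the metric estimate, a sequence of spheres shrinking to the origin suffices; for the other two conditions, any open set containing such spheres suffices. We characterize the open sets that can be used. For the metric estimate and weakly sequentially closed graphs in reflexive spaces, we characterize all such sets. For allied multimaps we also sharpen the classical upper estimate. Intersections and sums are treated in the same way.

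**Keywords** Allied multimaps · Asymptotic regularity · Calmness · Chain rule · Coderivative · Normal cone

**Mathematics Subject Classifications (2020)** 49J52 · 49J53 · 54C60

## 1 Introduction

A composition of multimaps arises whenever a variable is eliminated from a system of relations. To apply coderivative criteria to $H:=G\circ F$, where $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$, one needs the chain rule

$$D_L^*H(\bar x,\bar z)\subset\bigcup_{\bar y\in B}D_L^*F(\bar x,\bar y)\circ D_L^*G(\bar y,\bar z).\tag{1}$$

Here $B$ is a subset of $C(\bar x,\bar z)$, and $C(x,z):=F(x)\cap G^{-1}(z)$ is the resolvent. Li, Penot and Xue [13, Theorem 42] proved (1) for closed multimaps between Asplund spaces, provided $C$ is lower semicontinuous and $F$, $G$ are allied.

Two weaker qualification conditions are available. The first is a linear metric estimate, or calmness ([3, 10, 11], [13, Corollary 40]); for directional calculus see [2, 14]. The second is the asymptotic regularity of Mehlitz [15], introduced in finite dimensions and refined in [4]. Neither of the two implies the other [15].

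All three conditions concern the translated systems

$$y\in F(x),\qquad z\in G(y+a).$$

Alliedness and asymptotic regularity restrict the normals of these systems for all small $a$. The metric estimate compares all of them with the system $a=0$. We show that the conditions may be imposed only for $a$ in a thin set $T$, which need not contain $0$ (Theorem 14). We keep the assumptions of [13] on the spaces, the graphs and the resolvent. We add an upper continuity property called steadiness, which follows from alliedness or from the metric estimate and always holds in finite dimensions.

The choices $T=Y$ and $T=\{0\}$ give back the three known rules. But the metric estimate may also be checked on a sequence of spheres, or along a single null sequence when $G$ is a uniformly continuous map. The other two conditions may be checked on any open set containing such a set. Our examples, one of them semialgebraic, satisfy none of the three known conditions. In another, the error bound is as bad as one wishes along every sequence of translations. Theorem 17 determines exactly which open sets $T$ work for all steady pairs. Theorem 16 sharpens (1) under the very hypotheses of [13, Theorem 42].

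The tools are classical. Normals persist under convergence of sets ([9], [17, Exercise 6.18]), and calmness yields exact penalties [5]. Steadiness is a local, one-sided form of slice convergence [1]. Our construction of paths follows the discrete schemes used for curves of descent [6]. The idea of testing a qualification condition on few sequences also occurs in [12], where the sequence is approximately stationary for a given objective. Here the set of translations is prescribed independently of any objective or covector.

## 2 Preliminaries

All spaces are Banach spaces, and products carry the sum norm. A multimap is identified with its graph. The closed ball with center $x$ and radius $r$ is $B[x,r]$. We set $\operatorname{gap}(A,D):=\inf\{\|x-y\|:x\in A,\ y\in D\}$.

**Definition 1** For $x\in A\subset X$ and $\varepsilon\ge0$, the set $N_F^\varepsilon(A,x)$ consists of the $x^*\in X^*$ such that
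$$\langle x^*,u-x\rangle\le\varepsilon\|u-x\|+o(\|u-x\|)\qquad(u\in A).$$
One writes $N_F:=N_F^0$. The limiting normal cone $N_L(A,\bar x)$ is the set of weak\* limits of sequences $x_n^*\in N_F^{\varepsilon_n}(A,x_n)$ with $x_n\to\bar x$ in $A$ and $\varepsilon_n\to0_+$. The Fréchet coderivative of $F$ is given by
$$D_F^*F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N_F(F,(x,y))\}.$$
The limiting coderivative $D_L^*F$ is defined likewise with $N_L$.

We use the following facts from [16]. For a closed subset of an Asplund space one may take $\varepsilon_n=0$ in the definition of $N_L$. Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences. Both $N_F$ and $N_L$ commute with finite products and are transformed by the adjoint under linear isomorphisms.

**Definition 2** Let $S:P\rightrightarrows W$.

(a) $S$ is *lower semicontinuous (lsc)* at $(\bar a,B)$ on $E\subset P$ if every sequence of $E$ converging to $\bar a$ has a subsequence $(a_n)$ for which some $w_n\in S(a_n)$ converge to a point of $B$.

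(b) $S$ is *calm* at $(a,w)\in S$ with constant $k$ if $d(w',S(a))\le k\|a'-a\|$ for all $(a',w')\in S$ near $(a,w)$.

(c) $S$ is *Lipschitz-like* around $(a,w)\in S$ if, for some $k$, one has $d(w',S(b))\le k\|a'-b\|$ for all $(a',w')\in S$ near $(a,w)$ and all $b$ near $a$.

We need three known results. The first is a case of Ekeland's principle.

**Lemma 3** [7] *Let $A\subset X$ be closed, $v\in A$, $x^*\in X^*$ and $\delta,\lambda>0$. Suppose $\langle x^*,u-v\rangle\le\delta$ for all $u\in A$. Then there is $x\in A\cap B[v,\lambda]$ such that $\langle x^*,u-x\rangle\le(\delta/\lambda)\|u-x\|$ for all $u\in A$.*

The second is the fuzzy sum rule, applied to an indicator function and a convex Lipschitz function.

**Lemma 4** ([8], [16, Theorem 2.33]) *Let $P$, $W$ be Asplund spaces, let $S\subset P\times W$ be closed, and let $(a,w)\in S$, $w^*\in W^*$, $\alpha,\beta\ge0$. Suppose*
$$\langle w^*,w'-w\rangle\le\alpha\|a'-a\|+\beta\|w'-w\|\quad\text{for all }(a',w')\in S\text{ near }(a,w).\tag{2}$$
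*Then for every $\eta>0$ there are $\xi\in S\cap B[(a,w),\eta]$ and $(a^*,v^*)\in N_F(S,\xi)$ with $\|a^*\|\le\alpha+\eta$ and $\|v^*-w^*\|\le\beta+\eta$.*

**Lemma 5** [16, Theorem 4.7] *Let $S:P\rightrightarrows W$ be a closed multimap between Asplund spaces and let $\bar\xi\in S$. Suppose there is $k$ such that $\|a^*\|\le k\|w^*\|$ for all $\xi\in S$ near $\bar\xi$ and all $(a^*,w^*)\in N_F(S,\xi)$. Then $S$ is Lipschitz-like around $\bar\xi$.*

## 3 Normal Cones to Sections and Intersections

In this section $P$ and $W$ are Asplund spaces, $S:P\rightrightarrows W$ has a closed graph, $\bar w\in S(0)$ and $T\subset P$. By a *normal sequence* we mean a sequence satisfying
$$(a_n,w_n)\to(0,\bar w)\ \text{in }S,\qquad(a_n^*,w_n^*)\in N_F(S,(a_n,w_n)).$$
It is said to be *over $T$* if $a_n\in T$ for all $n$.

**Definition 6** At the point $\bar w$, the multimap $S$ is said to be

(a) *calm along $T$* if, for some $k$, it is calm with constant $k$ at every $(a,w)\in S$ near $(0,\bar w)$ with $a\in T$;

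(b) *allied along $T$* if $T$ is open and, for every normal sequence over $T$, $\|w_n^*\|\to0$ implies $\|a_n^*\|\to0$;

(c) *asymptotically regular along $T$* if $T$ is open and, for every normal sequence over $T$ with $w_n^*\overset{*}{\to}w^*$, there is $a^*$ such that $(a^*,w^*)\in N_L(S,(0,\bar w))$.

It is *qualified along $T$* if one of these three properties holds.

In (a), the neighborhood on which the calmness inequality holds may depend on $(a,w)$. The usual notions correspond to $T=\{0\}$ in (a) and to $T=P$ in (b) and (c).

**Definition 7** $S$ is *steady* at $\bar w$ if $\bar w$ has a neighborhood $U$ with the following property: for every closed convex set $D\subset U$ with $\operatorname{gap}(D,S(0))>0$, one has $S(a)\cap D=\varnothing$ for all $a$ near $0$.

A point $u\in S(0)$ is *reached through $T$* if $(0,u)$ lies in the closure of $S\cap(T\times W)$.

**Lemma 8** *$S$ is steady at $\bar w$ in each of the following cases.*

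(a) *For some neighborhood $U$ of $\bar w$, one has $d(w,S(0))\to0$ as $a\to0$, uniformly in $w\in S(a)\cap U$. This holds when $S$ is calm at $(0,\bar w)$.*

(b) *$W$ is reflexive and $S$ is weakly sequentially closed. This holds when $P$ and $W$ are finite dimensional.*

(c) *$S$ is allied along $P$ at $\bar w$. In this case every point of $S(0)$ near $\bar w$ is also reached through every $T$ with $0\in\operatorname{cl}T$.*

*Proof* Case (a) is immediate. In case (b), take $U$ bounded. If $a_n\to0$ and $w_n\in S(a_n)\cap D$, a subsequence of $(w_n)$ converges weakly to a point of $D\cap S(0)$, which is impossible.

In case (c), the hypothesis of Lemma 5 holds at $(0,\bar w)$. Otherwise there would be a normal sequence with $1=\|a_n^*\|>n\|w_n^*\|$. Thus $S$ is Lipschitz-like around $(0,\bar w)$, and both assertions follow. □

We now describe the sets of translations to be used.

**Definition 9** A *funnel* of $P$ is a multimap $\Gamma:[0,1]\rightrightarrows P$ with $\Gamma(0)=\{0\}$ such that, for some $L>0$,
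$$d(a,\Gamma(t))\le L(t-s)\qquad(0\le s<t\le1,\ a\in\Gamma(s)),\tag{3}$$
$$d(0,\Gamma([s,1]))>0\qquad(0<s\le1).\tag{4}$$
An *exit path* is a single-valued funnel, that is, a Lipschitz path which starts at $0$ and never returns to $0$. We say that $T$ *meets* $\Gamma$ if it meets $\Gamma([0,1])$.

The set $T$ is a *test set* at $\bar w$ if one of the following conditions holds:

(T1) every point of $S(0)$ near $\bar w$ is reached through $T$;

(T2) $0$ has a base of open neighborhoods whose boundaries lie in $T$;

(T3) $T$ meets every funnel;

(T4) $P$, $W$ are reflexive, $S$ is weakly sequentially closed, and $T$ meets every exit path.

Any set containing $0$ satisfies (T1). Any set containing a sequence of spheres centered at $0$ with radii tending to $0$ satisfies (T2). In particular, so does the complement of a set of zero length.

The following alternative is the key step. It involves no qualification condition.

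**Lemma 10** *Suppose $S$ is steady at $\bar w$ and $T$ is a test set at $\bar w$. Then for all $u\in S(0)$ near $\bar w$, all $\varepsilon>0$ and all $w^*\in N_F^\varepsilon(S(0),u)$, one of the following assertions holds.*

(A) *Arbitrarily close to $(0,u)$ there is $(a,w)\in S$ with $a\in T$ and*
$$\langle w^*,w'-w\rangle\le12\varepsilon\|w'-w\|\quad\text{for all }w'\in S(a)\text{ near }w.\tag{5}$$
*If $T$ is open, this point can be chosen so that (2) holds with $\beta=12\varepsilon$ and some $\alpha$.*

(B) *Arbitrarily close to $(0,u)$ there is a point of $S$ at which (2) holds with $\alpha=\beta=12\varepsilon$.*

*Under* (T1), *assertion* (A) *holds.*

*Proof* Let $U$ be an open neighborhood of $\bar w$ as in Definition 7. Under (T1), take it so small that all points of $S(0)\cap U$ are reached through $T$. Fix $u\in S(0)\cap U$, and put $\xi_0:=(0,u)$ and $\ell(w):=\langle w^*,w-u\rangle$. Choose $r_0>0$ such that $B[u,2r_0]\subset U$ and $\ell(w)\le2\varepsilon\|w-u\|$ on $S(0)\cap B[u,2r_0]$.

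Let $0<r\le r_0$ and $D:=\{w\in B[u,r]:\ell(w)\ge5\varepsilon r\}$. We have $\ell\le4\varepsilon r$ on $S(0)\cap B[u,2r]$. Hence either $D$ is empty or $\operatorname{gap}(D,S(0))\ge\min(r,\varepsilon r/\|w^*\|)$. By steadiness there is $\gamma(r)\in(0,r]$ such that
$$\ell(w)<5\varepsilon r\qquad\text{whenever }\|a\|\le\gamma(r),\ w\in S(a)\cap B[u,r].\tag{6}$$

*Case 1: $u$ is reached through $T$.* Pick $(a_1,v)\in S$ with $a_1\in T$, $\|a_1\|<\gamma(r)$, $\|v-u\|<r/2$ and $\ell(v)>-\varepsilon r$. By (6), Lemma 3 applies to $S(a_1)\cap B[u,r]$ at $v$, with $\delta=6\varepsilon r$ and $\lambda=r/2$. The resulting point $w$ is interior to $B[u,r]$, so (5) holds with $a=a_1$.

If $T$ is open, choose $\tau>0$ with $B[a_1,\tau]\subset T\cap B[0,\gamma(r)]$, and renorm $P\times W$ by $(r/\tau)\|a\|+\|w\|$. Apply Lemma 3 to the functional $(0,w^*)$ on $S\cap(B[a_1,\tau]\times B[u,r])$, at $(a_1,v)$, with the same $\delta$ and $\lambda$. The resulting point is interior to the product of the two balls. It satisfies (2) with $\alpha=12\varepsilon r/\tau$ and $\beta=12\varepsilon$, hence also (5). Since $r$ is arbitrarily small, (A) holds.

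*Case 2: $u$ is not reached through $T$.* Decrease $r_0$ so that no point of $S\cap B[\xi_0,2r_0]$ has its first component in $T$. We prove (B).

Under (T2), take an open neighborhood $O\subset B[0,\gamma(r)]$ of $0$ with boundary in $T$. Apply Lemma 3 to $(0,w^*)$ on $S\cap(\operatorname{cl}O\times B[u,r])$, at $\xi_0$, with $\delta=6\varepsilon r$ and $\lambda=r/2$. The resulting point $(a,w)$ has $a\notin T$, so $a\in O$. Moreover, $w$ is interior to $B[u,r]$. This gives (B).

Under (T3) or (T4), suppose (B) fails. Choose $\rho\in(0,r_0/2]$ such that (2) with $\alpha=\beta=12\varepsilon$ holds at no point of $S\cap B[\xi_0,\rho]$. For $s\in[0,1]$ set
$$\Xi(s):=\{(a,w)\in S\cap B[\xi_0,\rho s]:\ell(w)\ge6\varepsilon\rho s\}.$$
We claim that
$$\Xi(t)\cap B[\xi,\rho(t-s)]\ne\varnothing\qquad(0\le s<t\le1,\ \xi\in\Xi(s)).\tag{7}$$
Write $\xi=(a,w)$ and $\tau:=\rho(t-s)$. If (7) fails, then $\ell(w')-\ell(w)\le6\varepsilon\tau$ for all $(a',w')\in S\cap B[\xi,\tau]$. Lemma 3 with $\lambda=\tau/2$ then gives a point of $S\cap B[\xi,\tau/2]$ at which (2) holds with $\alpha=\beta=12\varepsilon$. This contradicts the choice of $\rho$.

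Let $\Gamma(s)$ be the projection of $\Xi(s)$ on $P$. Then $\Gamma(0)=\{0\}$, relation (3) holds with $L=\rho$, and $T$ does not meet $\Gamma$. If (4) failed, there would be $(a_j,w_j)\in\Xi(t_j)$ with $a_j\to0$ and $t_j\to t>0$. Take $r$ with $\rho t<r<6\rho t/5$. For large $j$ we would have $w_j\in B[u,r]$ and $\ell(w_j)>5\varepsilon r$, contrary to (6). Thus $\Gamma$ is a funnel, which contradicts (T3).

Finally, assume (T4). Using (7) repeatedly, choose points $\xi_n(s)\in\Xi(s)$ for $s\in2^{-n}\mathbb Z\cap[0,1]$ such that $\|\xi_n(s)-\xi_n(t)\|\le\rho|s-t|$. The sets $\Xi(s)$ are weakly sequentially compact. Hence a diagonal subsequence converges weakly, at every dyadic $s$, to a point $\xi(s)\in\Xi(s)$. The limit is $\rho$-Lipschitz. Since $\Xi$ has a closed graph, it extends to a Lipschitz selection of $\Xi$ on $[0,1]$. Its first component is an exit path missing $T$, a contradiction. □

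**Proposition 11** *Suppose $S$ is steady at $\bar w$ and $T$ is a test set at $\bar w$. Let $u_n\to\bar w$ in $S(0)$, let $\varepsilon_n\to0_+$, and let $(u_n^*)$ be a bounded sequence with $u_n^*\in N_F^{\varepsilon_n}(S(0),u_n)$. In each case below, after passing to a subsequence, there is a normal sequence with $\|w_n^*-u_n^*\|\to0$ and with the stated property.*

(a) *If $T$ is open, either the sequence is over $T$ or $\|a_n^*\|\to0$. Under* (T1) *it is over $T$.*

(b) *If $S$ is calm along $T$ at $\bar w$, then $(a_n^*)$ is bounded.*

*Proof* We may suppose that the same assertion of Lemma 10 holds for all the triples $(u_n,\varepsilon_n,u_n^*)$. Take the corresponding points $(a,w)$ within $\varepsilon_n$ of $(0,u_n)$, and put $\beta:=12\varepsilon_n$.

In case (B), Lemma 4 with $\eta=\varepsilon_n$ gives a normal sequence with $\|a_n^*\|\le13\varepsilon_n$ and $\|w_n^*-u_n^*\|\le13\varepsilon_n$. In case (A) with $T$ open, apply Lemma 4 with $\eta\le\varepsilon_n$ so small that $B[a,\eta]\subset T$. This proves (a).

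It remains to treat case (A) when $S$ is calm at $(a,w)$ with a constant $k$ independent of $n$. For $(a',w')\in S$ near $(a,w)$, pick $v\in S(a)$ with $\|w'-v\|\le(k+1)\|a'-a\|$. Then $v$ is near $w$, and (5) gives
$$\begin{aligned}\langle u_n^*,w'-w\rangle&\le\|u_n^*\|\,\|w'-v\|+\beta\|v-w\|\\&\le(k+1)(\|u_n^*\|+\beta)\|a'-a\|+\beta\|w'-w\|.\end{aligned}$$
Thus (2) holds with $\alpha$ bounded in $n$, and Lemma 4 with $\eta=\varepsilon_n$ concludes the proof. □

**Theorem 12** *Suppose that, at $\bar w$, the multimap $S$ is steady and is qualified along some test set. Then for every $w^*\in N_L(S(0),\bar w)$ there is $a^*\in P^*$ such that $(a^*,w^*)\in N_L(S,(0,\bar w))$.*

*Proof* Weak\* convergent sequences are bounded, so Proposition 11 yields a normal sequence with $w_n^*\overset{*}{\to}w^*$. If $(a_n^*)$ has a bounded subsequence, take for $a^*$ the weak\* limit of a further subsequence. This covers the calm case.

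Otherwise $T$ is open, the sequence is over $T$, and $\|a_n^*\|\to\infty$. Dividing by $\|a_n^*\|$ shows that $S$ is not allied along $T$. Hence it is asymptotically regular along $T$, and $a^*$ exists by definition. □

**Corollary 13** *Let $A_1$, $A_2$ be closed subsets of an Asplund space and let $\bar w\in A_1\cap A_2$. Suppose that, at $\bar w$, the multimap $S(a):=A_1\cap(A_2-a)$ is steady and is qualified along some test set. Then*
$$N_L(A_1\cap A_2,\bar w)\subset N_L(A_1,\bar w)+N_L(A_2,\bar w).$$

*Proof* The isomorphism $(a,w)\mapsto(w,w+a)$ maps $S$ onto $A_1\times A_2$. Thus the limiting normals to $S$ at $(0,\bar w)$ are the pairs $(w_2^*,w_1^*+w_2^*)$ with $w_i^*\in N_L(A_i,\bar w)$. Now apply Theorem 12. □

By Lemma 8(c), this contains [13, Proposition 24].

## 4 Coderivatives of Compositions

Let $F:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$, and let $H$ and $C$ be as in the introduction. We take $P:=Y$, $W:=X\times Y\times Z$ and
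$$S(a):=\{(x,y,z):y\in F(x),\ z\in G(y+a)\}.$$
The isomorphism $(a,x,y,z)\mapsto((x,y),(y+a,z))$ maps $S$ onto $F\times G$. Hence the Fréchet normals to $S$ at $(a,x,y,z)$ are the covectors
$$(v^*;\,x^*,\,v^*-y^*,\,-z^*),\qquad x^*\in D_F^*F(x,y)(y^*),\quad v^*\in D_F^*G(y+a,z)(z^*).\tag{8}$$
The same description holds for limiting normals and limiting coderivatives.

Thus $S$ is allied along an open set $T$ at $\bar w=(\bar x,\bar y,\bar z)$ exactly when, for all sequences satisfying
$$\begin{gathered}(x_n,y_n)\to(\bar x,\bar y)\text{ in }F,\qquad(v_n,z_n)\to(\bar y,\bar z)\text{ in }G,\qquad v_n-y_n\in T,\\ x_n^*\in D_F^*F(x_n,y_n)(y_n^*),\qquad v_n^*\in D_F^*G(v_n,z_n)(z_n^*),\qquad\|v_n^*-y_n^*\|\to0,\end{gathered}\tag{9}$$
the relations $\|x_n^*\|\to0$ and $\|z_n^*\|\to0$ imply $\|y_n^*\|\to0$. For $T=Y$ this is the alliedness of $F$ and $G$ in [13, Definition 41].

Likewise, $S$ is calm at $(a,w)$ with constant $k$ as soon as the translated pair satisfies, near $w$, the metric estimate
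$$d((x,y,z),S(a))\le k\,d((x,y),F)+k\,d((y+a,z),G).$$
For $a=0$ this is the assumption of [13, Corollary 40].

Our main result is the following.

**Theorem 14** *Let $X$, $Y$, $Z$ be Asplund spaces and let $F$, $G$ have closed graphs. Let $B\subset C(\bar x,\bar z)$ be such that $C$ is lsc at $((\bar x,\bar z),B)$ on $H$. Suppose that at each point $(\bar x,\bar y,\bar z)$ with $\bar y\in B$, the multimap $S$ is steady and is calm, allied or asymptotically regular along some test set, which may depend on $\bar y$. Then (1) holds.*

*Proof* Let $x^*\in D_L^*H(\bar x,\bar z)(z^*)$. There are $(x_n,z_n)\to(\bar x,\bar z)$ in $H$, $\varepsilon_n\to0_+$, and covectors $(x_n^*,-z_n^*)\in N_F^{\varepsilon_n}(H,(x_n,z_n))$ converging weak\* to $(x^*,-z^*)$. Along a subsequence, some $y_n\in C(x_n,z_n)$ converge to a point $\bar y\in B$. The projection $(x,y,z)\mapsto(x,z)$ is nonexpansive and maps $S(0)$ onto $H$. Therefore
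$$(x_n^*,0,-z_n^*)\in N_F^{\varepsilon_n}(S(0),(x_n,y_n,z_n)).\tag{10}$$
It follows that $(x^*,0,-z^*)\in N_L(S(0),\bar w)$, where $\bar w:=(\bar x,\bar y,\bar z)$.

Theorem 12 gives $v^*$ such that $(v^*;x^*,0,-z^*)\in N_L(S,(0,\bar w))$. By the limiting form of (8), $v^*\in D_L^*G(\bar y,\bar z)(z^*)$ and $x^*\in D_L^*F(\bar x,\bar y)(v^*)$. □

In view of Lemma 8, the choice $T=Y$ gives [13, Theorem 42] and, in finite dimensions, the chain rule under asymptotic regularity [15]. The choice $T=\{0\}$ gives the rule under calmness ([3, 10], [13, Corollary 40]). Here are two other choices.

**Corollary 15** *Let $X$, $Y$, $Z$ be Asplund spaces, let $F$, $G$ have closed graphs, and let $\bar y\in C(\bar x,\bar z)$. Suppose $C$ is lsc at $((\bar x,\bar z),\{\bar y\})$ on $H$ and $S$ is qualified along $T$ at $(\bar x,\bar y,\bar z)$. Then (1) holds with $B=\{\bar y\}$ in each of the following cases.*

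(a) *The spaces are reflexive, the graphs are weakly sequentially closed, and $T$ contains a sequence of spheres centered at $0$ with radii tending to $0$.*

(b) *$G$ is single-valued and uniformly continuous on a neighborhood of $\bar y$, and $T$ contains a sequence tending to $0$.*

*Proof* For (a), use Lemma 8(b) and (T2). For (b), note that the distance between $(x,y,G(y+a))\in S(a)$ and $(x,y,G(y))\in S(0)$ tends to $0$ with $a$, uniformly for $(x,y)\in F$ near $(\bar x,\bar y)$. This gives both (T1) and the hypothesis of Lemma 8(a). □

In the next two examples $X=\mathbb R^2$, $Y=\mathbb R$ and $Z=\{0\}$, and the base point is the origin. We regard $H$ as a subset of $X$. The map $F$ is single-valued and continuous, so the resolvent is lsc on $H$. Steadiness is automatic.

*Example* Let $G:=\mathbb R_-\times\{0\}$, and let $F$ be the locally Lipschitz semialgebraic function
$$F(s,t):=s\quad(s\le0),\qquad F(s,t):=s^2+s\min(|t|,s^2)\quad(s>0).$$
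Then $H=\mathbb R_-\times\mathbb R$. The set $T:=(0,\infty)$ satisfies (T1), as one sees by replacing $s$ with $s-a$. Points of $S$ over $T$ have $s<0$, where $D_F^*F(y^*)=\{(y^*,0)\}$. So $S$ is allied along $T$, and Theorem 14 applies.

On the other hand, $F(s,0)=s^2$ and $d((s,0),H)=s$ for $s>0$. Thus the metric estimate fails, even for the distance to $H$. Hence alliedness fails too.

Since $F(s,\cdot)$ is $|s|$-Lipschitz, all values of $D_L^*F(0,0)$ lie in $\mathbb R\times\{0\}$. Now take $x=(s,s^2/2)$, $a=-F(x)$ and $y^*=v^*=1/s$ in (8). Then $x^*=(2+s/2,1)$, which tends to $(2,1)$ as $s\to0_+$. So asymptotic regularity along $Y$ fails as well.

*Example* Let $\mu:(0,\infty)\to(0,\infty)$ be any nondecreasing function. For $n\ge1$ choose $\delta_n\in(0,2^{-n})$ so that $2\sum_{m\ge n}\delta_m\le\mu(2^{-n-1})$. Let $I$ be the union of the intervals $\pm(2^{-n},2^{-n}+\delta_n)$. Let $h$ be the odd increasing function with slope $\delta_n$ on $\pm(2^{-n}+\delta_n,2^{-n+1})$ and slope $1$ elsewhere. Set $G:=\{(0,0)\}$ and
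$$F(s,t):=h\bigl(s+\tfrac12\min(|t|,d(s,I))\bigr).$$
The argument of $h$ equals $s$ if $s\in\operatorname{cl}I$. Otherwise it lies in the same component of $\mathbb R\setminus\operatorname{cl}I$ as $s$. Hence $H=\{0\}\times\mathbb R$.

The open symmetric set $T:=h(I)$ satisfies (T2). Points of $S$ over $T$ have $s\in I$, where $\nabla F=(1,0)$. Thus $S$ is allied along $T$, and Theorem 14 applies.

Nevertheless, for $a\ne0$, every solution $x$ of $F(x)+a=0$ near the origin satisfies
$$|a|\le h(2d(x,H))\le\mu(d(x,H)).$$
For $\mu(s)=e^{-1/s}$ this rules out a linear or Hölder error bound along any null sequence of nonzero translations.

Asymptotic regularity along $Y$ also fails. The Lipschitz constant of $F(s,\cdot)$ tends to $0$ with $s$, so the values of $D_L^*F(0,0)$ lie in $\mathbb R\times\{0\}$. But $\nabla F$ is a positive multiple of $(2,1)$ wherever $0<t<d(s,I)$.

The freedom in the choice of $T$ also improves the conclusion. For $T$ open, let $\Lambda_T(\bar y)(z^*)$ be the set of weak\* limits of sequences $(x_n^*)$ satisfying (9) with $z_n^*\overset{*}{\to}z^*$. For $T=Y$ this is the limiting form of the fuzzy chain rule, as in [11].

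**Theorem 16** *Let $X$, $Y$, $Z$ be Asplund spaces and let $F$, $G$ have closed graphs. Let $B\subset C(\bar x,\bar z)$ be such that $C$ is lsc at $((\bar x,\bar z),B)$ on $H$, and suppose $S$ is steady at $(\bar x,\bar y,\bar z)$ for all $\bar y\in B$. Then*
$$D_L^*H(\bar x,\bar z)\subset\bigcup_{\bar y\in B}\ \bigcap_T\Lambda_T(\bar y),\tag{11}$$
*where $T$ runs over the open sets satisfying* (T1) *at $(\bar x,\bar y,\bar z)$.*

*If $F$ and $G$ are allied at $(\bar x,\bar y,\bar z)$, steadiness holds there, every open $T$ with $0\in\operatorname{cl}T$ is admitted, and $\Lambda_T(\bar y)\subset D_L^*F(\bar x,\bar y)\circ D_L^*G(\bar y,\bar z)$.*

*Proof* The point $\bar y$ and the sequence (10) do not depend on $T$. Apply Proposition 11(a) to that sequence and use (8). This proves (11).

Suppose $F$ and $G$ are allied. The first two assertions follow from Lemma 8(c). In (9), the sequence $(y_n^*)$ is bounded whenever $(x_n^*)$ and $(z_n^*)$ are, since otherwise division by $\|y_n^*\|$ would contradict alliedness. A subsequence of $(y_n^*)$ then converges weak\*, and the corresponding subsequence of $(v_n^*)$ has the same limit. This gives the last inclusion. □

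*Example* Let $X=Y=Z=\mathbb R$, $F(x):=\max(x,2x)$ and $G(y):=\min(y,y/2)$, so that $H$ is the identity. The maps are allied at the origin. For $z^*=1$, the right-hand side of (1) is $[1/2,2]$.

In (9) we have $v_n\ne0$ for large $n$, because $G$ has a concave kink at $0$. For $T=(0,\infty)$, the inequality $v_n<0$ forces $y_n<0$, whence $\Lambda_T(0)(1)\subset[1/2,1]$. For $T=(-\infty,0)$ one gets in the same way $\Lambda_T(0)(1)\subset[1,2]$. So (11) gives the exact value $\{1\}$.

We now show that conditions (T3) and (T4) cannot be relaxed.

**Theorem 17** *In both assertions below, $B=\{\bar y\}\subset C(\bar x,\bar z)$, the resolvent is assumed lsc at $((\bar x,\bar z),B)$ on $H$, and the properties of $S$ are taken at $(\bar x,\bar y,\bar z)$.*

(a) *Let $T$ be an open subset of an Asplund space $Y$. Then $T$ meets every funnel if, and only if, (1) holds for all Asplund spaces $X$, $Z$ and all closed $F$, $G$ for which $S$ is steady and allied along $T$. The same is true with "calm" or "asymptotically regular" in place of "allied".*

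(b) *Let $T$ be any subset of a reflexive space $Y$. Then $T$ meets every exit path if, and only if, (1) holds for all reflexive $X$, $Z$ and all weakly sequentially closed $F$, $G$ for which $S$ is calm along $T$.*

*Proof* The "only if" parts follow from Theorem 14 and Lemma 8(b).

Conversely, let $\Gamma$ be a funnel missing $T$, single-valued in case (b). Take $X:=\{0\}$, $Z:=\mathbb R$, $F(0):=\{0\}$ and
$$G:=\operatorname{cl}\{(a,s):0\le s\le1,\ a\in\Gamma(s^2)\}.$$
The domain of $G$ misses $T$. In case (a) this is because $T$ is open. In case (b) the set in braces is already compact, hence also weakly closed. So the conditions along $T$ hold vacuously.

If $(a,s)\in G$ and $s>\sigma>0$, then $\|a\|\ge d(0,\Gamma([\sigma^2,1]))>0$. It follows that $G(0)=\{0\}$ and, by Lemma 8(a), that $S$ is steady at the origin. Thus $H$ is a single point, its resolvent is lsc on $H$, and $D_L^*H(0,0)(-1)=\{0\}$.

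Let $(v^*,t^*)\in N_F(G,(a,s))$ with $s<1$, and let $0<\tau<1-s$. Passing to the limit in (3), we find $b_\tau\in\Gamma((s+\tau)^2)$ with $\|b_\tau-a\|\le2Ls\tau+(L+1)\tau^2$. Since $(b_\tau,s+\tau)\in G$, we have
$$\langle v^*,b_\tau-a\rangle+t^*\tau\le o(\tau).$$
Hence $t^*\le2Ls\|v^*\|$. Weak\* convergent sequences being bounded, every $(v^*,t^*)\in N_L(G,(0,0))$ has $t^*\le0$. Therefore $D_L^*G(0,0)(-1)$ is empty, and (1) fails. □

Steadiness cannot be omitted in infinite dimensions. The next example is in the spirit of the counterexample to the strong fuzzy sum rule in [18].

*Example* Let $X:=\{0\}$, $Y:=\mathbb R$, $Z:=\mathbb R\times\ell_2$ and $F(0):=\{0\}$. Let $E_n$ be the closed span of the basis vectors $e_m$, $m\ge n$, and let
$$K_n:=\{(t,u):u\in E_n,\ \|u\|\ge t_+^2\}.$$
Set $G(0):=\mathbb R_-\times\{0\}$, $G(a):=K_n$ for $1/(n+1)\le|a|<1/n$, and $G(a):=K_1$ for $|a|\ge1$. The graph of $G$ is closed, since the closed sets $K_n$ decrease to $G(0)$.

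The open set $T:=\{a\ne0:1/|a|\notin\mathbb N\}$ satisfies (T1) and (T2). As $G$ is locally constant on $T$, the multimap $S$ is allied and calm along $T$.

Let $(v^*,t^*,u^*)\in N_F(G,(a,t,u))$. If $a\ne0$ and $G(a)=K_n$, write $u=\|u\|e$ with $e$ a unit vector of $E_n$. Testing with the points $(a,\,t+\tau,\,u+((t+\tau)_+^2-t_+^2)e)$ as $\tau\to0_+$ gives $t^*\le2t_+\|u^*\|$. If $a=0$, testing with the points $(\tau^2,t+\tau,\tau^2e_m)$, with $m=m(\tau)$ large, gives $t^*\le0$.

So all limiting normals to $G$ at the origin have $t^*\le0$. But $(1,0)$ is a Fréchet normal to $G(0)$ at the origin. Hence (1) fails for $z^*=(-1,0)$.

## 5 Coderivatives of Sums

Let $F_1,F_2:X\rightrightarrows Y$. The shared variable is now $x$, so we translate in $X$. We set
$$S(a):=\{(x,y_1,y_2):y_1\in F_1(x),\ y_2\in F_2(x+a)\},$$
$$C(x,z):=\{(y_1,y_2)\in F_1(x)\times F_2(x):y_1+y_2=z\}.$$
As in (8), the Fréchet or limiting normals to $S$ are the covectors
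$$(x_2^*;\,x_1^*+x_2^*,\,-y_1^*,\,-y_2^*),\tag{12}$$
where $(x_1^*,-y_1^*)$ and $(x_2^*,-y_2^*)$ are normals of the same kind to $F_1$ at $(x,y_1)$ and to $F_2$ at $(x+a,y_2)$. In particular, $S$ is allied along $X$ exactly when $F_1$ and $F_2$ are cooperative in the sense of [13, Definition 29]. The next result therefore contains [13, Corollary 53].

**Theorem 18** *Let $X$, $Y$ be Asplund spaces and let $F_1$, $F_2$ have closed graphs. Let $B\subset C(\bar x,\bar z)$ be such that $C$ is lsc at $((\bar x,\bar z),B)$ on $F_1+F_2$. Suppose that at each point $(\bar x,\bar y_1,\bar y_2)$ with $(\bar y_1,\bar y_2)\in B$, the multimap $S$ is steady and is qualified along some test set. Then, for all $z^*\in Y^*$,*
$$D_L^*(F_1+F_2)(\bar x,\bar z)(z^*)\subset\bigcup_{(\bar y_1,\bar y_2)\in B}\bigl(D_L^*F_1(\bar x,\bar y_1)(z^*)+D_L^*F_2(\bar x,\bar y_2)(z^*)\bigr).$$

*Proof* Let $x^*$ belong to the left-hand side. The nonexpansive linear map $(x,y_1,y_2)\mapsto(x,y_1+y_2)$ sends $S(0)$ onto the graph of $F_1+F_2$. Arguing as for (10), we find $(\bar y_1,\bar y_2)\in B$ such that
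$$(x^*,-z^*,-z^*)\in N_L(S(0),(\bar x,\bar y_1,\bar y_2)).$$
Theorem 12 and (12) then give $x_i^*\in D_L^*F_i(\bar x,\bar y_i)(z^*)$ with $x^*=x_1^*+x_2^*$. □

## References

1. Beer, G.: Topologies on Closed and Closed Convex Sets. Kluwer, Dordrecht (1993)
2. Benko, M., Gfrerer, H., Outrata, J.V.: Calculus for directional limiting normal cones and subdifferentials. Set-Valued Var. Anal. **27**, 713–745 (2019)
3. Benko, M., Mehlitz, P.: Calmness and calculus: two basic patterns. Set-Valued Var. Anal. **30**, 81–117 (2022)
4. Benko, M., Mehlitz, P.: On the directional asymptotic approach in optimization theory. Math. Program. **209**, 859–937 (2025)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Curves of descent. SIAM J. Control Optim. **53**, 114–138 (2015)
7. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
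8. Fabian, M.: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. **30**, 51–56 (1989)
9. Geoffroy, M., Lassonde, M.: Stability of slopes and subdifferentials. Set-Valued Anal. **11**, 257–271 (2003)
10. Ioffe, A.D., Outrata, J.V.: On metric and calmness qualification conditions in subdifferential calculus. Set-Valued Anal. **16**, 199–227 (2008)
11. Ioffe, A.D., Penot, J.-P.: Subdifferentials of performance functions and calculus of coderivatives of set-valued mappings. Serdica Math. J. **22** (1996)
12. Käming, I., Fischer, A., Zemkoho, A.B.: A new problem qualification based on approximate KKT conditions for Lipschitzian optimization with application to bilevel programming. Preprint (2024)
13. Li, S., Penot, J.-P., Xue, X.: Codifferential calculus. Set-Valued Var. Anal. **19**, 505–536 (2011)
14. Mao, W., Ye, J.J.: Directional subdifferentials of the value function in Asplund spaces. arXiv:2608.20241 (2026)
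15. Mehlitz, P.: Asymptotic stationarity and regularity for nonsmooth optimization problems. J. Nonsmooth Anal. Optim. **1** (2020). arXiv:2006.09734
16. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
17. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
18. Vanderwerff, J., Zhu, Q.J.: A limiting example for the local "fuzzy" sum rule in nonsmooth analysis. Proc. Am. Math. Soc. **126**, 2691–2697 (1998)
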